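\documentclass[10pt,conference]{IEEEtran}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\X}{{\mathbf X}}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\pe}{\bar{P}_{e}}
\newcommand{\prc}{\bar{P}_{e,rc}}
\newcommand{\pcc}{\bar{P}_{e,cc}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Cluster Size Threshold for Recommendation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a model of recommendation systems due to Aditya, Dabeer and Dey, an $m\times n$ binary matrix is constant on unknown clusters and is observed through erasures and errors. They showed that every estimator fails if the cluster size is below $C_1\ln(mn)$, and that a polynomial time algorithm succeeds if it is above $C_2\ln(mn)$. We give a short proof of this theorem, for the same algorithm and with the optimal $C_1$ and $C_2$. One identity bounds the error of a majority vote from both sides, and one application of Hoeffding's inequality, without conditioning, bounds the error in clustering.
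\end{abstract}

\section{Introduction}

A recommendation system has to infer what its buyers like from a small number of unreliable ratings. This is possible only if the rating matrix has some structure, and a common assumption is low rank (see for example \cite{candes}). Aditya, Dabeer and Dey \cite{add09} assumed instead that buyers and items fall into hidden groups, and that the true rating depends only on the two groups involved. The rating matrix is then a codeword, and the observed ratings are the output of a channel with erasures and errors. Their main result \cite[Theorem 3]{add09} is that exact recovery of an $m\times n$ matrix becomes possible at a cluster size of order $\ln(mn)$. In \cite{add11} they found the exact constant and also treated larger alphabets. For the same model, Barman and Dabeer \cite{barman} studied the error in a single recommendation, and Xu et al.\ \cite{xu} studied recovery of the clusters from very sparse observations.

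In this paper, we give a simpler proof of the theorem of \cite{add09}, with the exact constant of \cite{add11}. There are two steps.
\begin{itemize}
\item {\it Known clusters} (Theorem \ref{thm:known}). In \cite{add09}, \cite{add11} the error of a majority vote is expanded as a double binomial sum, with separate cases for odd and even sample sizes. The exact constant then comes from entropy estimates for binomial coefficients, and the converse also bounds the probability that two clusters coincide. We write the error of a vote as a single expectation, from which both bounds can be read off. Coinciding clusters play no role.
\item {\it Clustering} (Theorem \ref{thm:cluster}). This is the longest part of \cite{add09}. There one conditions on the rating matrix, optimizes a Chernoff bound, and averages the result by means of a further Chernoff bound and an entropy estimate. The proof of \cite[Theorem 3]{add11} conditions on the erasure pattern as well. We do not condition at all. The distance between two rows is already an average of independent bounded terms, one for each column cluster, so only its mean has to be computed.
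\end{itemize}
The tools are classical. The upper bound in the first step is the Bhattacharyya bound, and the lower bound uses the change of measure of Shannon, Gallager and Berlekamp \cite{sgb}. Its combination with Jensen's inequality also appears, for repetition codes, in \cite[Lemma 3]{bhatt}. As for the second step, a clustering bound for general alphabets with an exponent of Hoeffding type is stated in \cite[Theorem 6]{add11}. We have not been able to examine the proof of that bound, and we claim no priority for applying Hoeffding's inequality across clusters. The comparisons above are with the proofs given for the binary model.

Section \ref{sect:model} recalls the model. Section \ref{sect:main} contains the whole proof, and Section \ref{sect:con} is a brief conclusion.

\section{The Model and Notation}
\label{sect:model}

The rows of the $m\times n$ rating matrix $\X$ are partitioned into $r$ row clusters $A_1,\dots,A_r$ of size $m_0$, and its columns into $t$ column clusters $B_1,\dots,B_t$ of size $n_0$. The partitions are fixed but unknown. (Our bounds do not depend on them, and so also hold for randomly drawn partitions.) The $rt$ sets $A_a\times B_b$ are the {\em clusters}. Each has size
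\[
s=m_0n_0=\frac{mn}{rt}.
\]
We write the two ratings as $\pm1$ and an erasure as $0$. The matrix $\X$ is constant on each cluster, and its $rt$ values are independent fair signs. We observe the matrix $\Y$ with entries
\[
Y_{ik}=X_{ik}Z_{ik}.
\]
The $Z_{ik}$ are i.i.d.\ and independent of $\X$, and take the values $1$, $-1$, $0$ with probabilities $(1-\epsilon)(1-p)$, $(1-\epsilon)p$, $\epsilon$. Thus $\epsilon$ is the erasure probability and $p$ the crossover probability. For an estimator $\hat\X$, possibly randomized, $\pe=\Pr(\hat\X\neq\X)$ is the probability of error averaged over $\X$.

We assume that $0\le p<1/2$ and $0\le\epsilon<1$, and that $p$ and $\epsilon$ are not both zero. (If $p=1/2$ or $\epsilon=1$, then $\Y$ is independent of $\X$. If $p=\epsilon=0$, then $\Y=\X$. In these cases there is no threshold.) As in \cite{add09}, let
\begin{gather*}
p_1=\epsilon+2(1-\epsilon)\sqrt{p(1-p)},\\
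\mu=2p(1-p)(1-\epsilon)^2,\qquad \delta=(1-\epsilon)^2(1-2p)^2.
\end{gather*}
Then $0<p_1<1$, $\delta>0$ and $\mu+\delta/2=(1-\epsilon)^2/2$.

We use Hoeffding's inequality \cite[Theorem 2]{hoeffding} in the following form. If $V$ is the average of $t$ independent random variables, each confined to an interval of length one, then for $g>0$,
\begin{equation}
\label{eq:hoeffding}
\begin{split}
\Pr(V\ge E[V]+g)&\le e^{-2tg^2},\\
\Pr(V\le E[V]-g)&\le e^{-2tg^2}.
\end{split}
\end{equation}

\section{Main Results}
\label{sect:main}

We treat the estimation of the cluster values in Section \ref{sect:known} and the identification of the clusters in Section \ref{sect:cluster}. The threshold is deduced in Section \ref{sect:final}.

\subsection{Probability of Error for Known Clusters}
\label{sect:known}

When the partitions are given, the {\em majority decoder} assigns to each cluster the sign of the sum of its observations, and tosses a fair coin if the sum is zero. Let $q$ be the probability that this vote is wrong in a given cluster.

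\begin{theorem}
\label{thm:known}
Let $\lambda=\frac12\ln\frac{1-p}{p}$ if $p>0$, and $\lambda=0$ if $p=0$. Then
\begin{equation}
\label{eq:q}
\tfrac12\,p_1^s\,e^{-\lambda\sqrt s}\le q\le\tfrac12\,p_1^s.
\end{equation}
The majority decoder recovers $\X$ with probability $(1-q)^{rt}$. No estimator does better, even if it knows the partitions.
\end{theorem}

\begin{IEEEproof}
Consider first a single cluster. If $p=0$, then either some observation reveals its value, or all are erased and the two values are equally likely. So $q=\epsilon^s/2=p_1^s/2$.

If $p>0$, then input $x=\pm1$ gives output $y\in\{-1,0,1\}$ with probability $p_1Q(y)e^{\lambda xy}$, where $Q$ is the symmetric probability law
\[
Q(0)=\frac{\epsilon}{p_1},\qquad Q(\pm1)=\frac{(1-\epsilon)\sqrt{p(1-p)}}{p_1}.
\]
Hence the cluster has value $x$ and observations $y_1,\dots,y_s$ with probability
\[
\tfrac12\,p_1^s\,Q(y_1)\cdots Q(y_s)\,e^{\lambda xS},\qquad S=y_1+\dots+y_s.
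\]
The vote picks a value $x$ that maximizes this expression, and the value it rejects has $xS=-|S|$. Summing over the observations,
\begin{equation}
\label{eq:identity}
q=\tfrac12\,p_1^s\,E_Q\big[e^{-\lambda|S|}\big],
\end{equation}
where under $E_Q$ the $y_k$ are i.i.d.\ with law $Q$. They have mean zero and $|y_k|\le1$, so $E_Q|S|\le(E_Q[S^2])^{1/2}\le\sqrt s$. The expectation in \eqref{eq:identity} is at most $1$, and by Jensen's inequality it is at least $e^{-\lambda\sqrt s}$. This proves \eqref{eq:q}.

The pairs (value, observations) of different clusters are independent. So all the votes are right with probability $(1-q)^{rt}$, and the values remain independent given $\Y$. Since each vote picks a most probable value, the decoder picks a most probable matrix given $\Y$, and is therefore optimal.
\end{IEEEproof}

\subsection{Probability of Error in Finding the Clusters}
\label{sect:cluster}

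The clustering algorithm of \cite{add09} computes, for all rows $i\ne j$,
\[
d_{ij}=\frac1n\sum_{k=1}^n 1(Y_{ik}Y_{jk}=-1).
\]
It puts $i$ and $j$ in the same row cluster if and only if $d_{ij}<d_0$, where $d_0=\mu+\delta/3$. Columns are treated in the same way. Let $\prc$ (respectively $\pcc$) be the probability that some pair of rows (respectively columns) is decided wrongly.

\begin{theorem}
\label{thm:cluster}
For all $m$ and $n$,
\[
\prc\le m^2e^{-\delta^2t/18},\qquad \pcc\le n^2e^{-\delta^2r/18}.
\]
\end{theorem}

\begin{IEEEproof}
Fix $i\neq j$, and group the terms of $d_{ij}$ by column cluster:
\[
d_{ij}=\frac1t\sum_{b=1}^tV_b,\qquad V_b=\frac1{n_0}\sum_{k\in B_b}1(Y_{ik}Y_{jk}=-1).
\]
Each $V_b$ lies in $[0,1]$ and depends only on the cluster values and the noise in the columns $B_b$. Hence $V_1,\dots,V_t$ are independent.

If $i,j$ are in the same row cluster, then $Y_{ik}Y_{jk}=Z_{ik}Z_{jk}$, and so
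\[
E[d_{ij}]=\mu=d_0-\delta/3.
\]
Otherwise $X_{ik}X_{jk}$ is a fair sign independent of the noise, and so
\[
E[d_{ij}]=(1-\epsilon)^2/2=d_0+\delta/6.
\]
In both cases, \eqref{eq:hoeffding} with $g=\delta/6$ shows that the pair is decided wrongly with probability at most $e^{-\delta^2t/18}$. A union bound over the pairs gives the first claim, and transposing gives the second.
\end{IEEEproof}

\subsection{Estimation with Unknown Clusters}
\label{sect:final}

The estimator of \cite{add09} clusters the rows and columns as above, and then runs the majority decoder on the partitions it has found. If the pairwise decisions do not define partitions, its output may be arbitrary. We can now prove \cite[Theorem 3]{add09}, with explicit constants.

\begin{theorem}
\label{thm:final}
Fix $p$, $\epsilon$, $\beta>0$ and $\eta\in(0,1)$. Let $m=\beta n$ and
\[
C_1=\frac{1-\eta}{\ln(1/p_1)},\quad C_2=\frac1{\ln(1/p_1)},\quad C_3=C_4=\frac{37}{\delta^2}.
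\]
Then the following hold as $n\to\infty$.
\begin{enumerate}
\item If $m_0n_0\le C_1\ln(mn)$, then $\pe\to1$ for every estimator.
\item If $m_0n_0\ge C_2\ln(mn)$, $t>C_3\ln(n)$ and $r>C_4\ln(m)$, then $\pe\to0$ for the estimator just described.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In Part 1) we have $p_1^s\ge(mn)^{\eta-1}$ and $s=O(\ln(mn))$. Since $rt=mn/s$, the lower bound in \eqref{eq:q} gives
\[
rtq\ge\frac{(mn)^{\eta}}{2s\,e^{\lambda\sqrt s}}=(mn)^{\eta-o(1)}\to\infty.
\]
By Theorem \ref{thm:known}, every estimator satisfies
\[
1-\pe\le(1-q)^{rt}\le e^{-rtq}\to0.
\]

In Part 2) we have $p_1^s\le1/(mn)$ and $s\to\infty$, and the upper bound in \eqref{eq:q} gives $rtq\le1/(2s)$. The estimator is correct unless a pair of rows or columns is decided wrongly, or the vote in one of the $rt$ true clusters is wrong. By the union bound and Theorem \ref{thm:cluster},
\[
\pe\le\prc+\pcc+rtq\le\frac{m^2}{n^{37/18}}+\frac{n^2}{m^{37/18}}+\frac1{2s}.
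\]
This tends to zero because $m=\beta n$.
\end{IEEEproof}

The proof is now complete. The remarks below compare the constants and the algorithm with those of \cite{add09}, \cite{add11}.

\medskip
\noindent
{\bf Remark:} Our $C_2$ is the constant obtained in \cite{add09}. The converse there is proved with $(1-\eta)/\ln(1/\epsilon)$, which is at most our $C_1$ because $\epsilon\le p_1$. Since $\eta$ is arbitrary, the threshold is exactly $\ln(mn)/\ln(1/p_1)$ to first order, as was first shown in \cite{add11}.

\medskip
\noindent
{\bf Remark:} A second use of \eqref{eq:hoeffding} makes $C_3$ and $C_4$ independent of the channel. Let $\rho$ be the fraction of columns in which rows $i,j$ of $\X$ differ. It is $0$ within a row cluster. Otherwise it is an average of $t$ independent fair bits, and $\Pr(\rho\le5/12)\le e^{-t/72}$. Now condition on $\X$, as in \cite{add09}. Then $d_{ij}$ is an average of $n$ independent indicators and has mean $\mu+\rho\delta$. If $\rho=0$ or $\rho>5/12$, this mean is at least $\delta/12$ below or above $d_0$, respectively. So a pair is decided wrongly with probability at most $e^{-t/72}+e^{-\delta^2n/72}$, and Theorem \ref{thm:final} also holds with $C_3=C_4=145$.

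\medskip
\noindent
{\bf Remark:} The algorithm of \cite{add11} does not need to know $\epsilon$. It divides the number of disagreements by the number of columns observed in both rows, and compares the ratio with a fixed $\tau\in(2p(1-p),1/2)$. Clearing the denominator, it joins rows $i,j$ when
\[
\frac1n\sum_{k=1}^n\big[1(Y_{ik}Y_{jk}=-1)-\tau\,1(Y_{ik}Y_{jk}\ne0)\big]<0.
\]
The summands lie in $[-\tau,1-\tau]$. Their mean is $(1-\epsilon)^2(2p(1-p)-\tau)<0$ within a row cluster, and $(1-\epsilon)^2(1/2-\tau)>0$ otherwise. The proof of Theorem \ref{thm:cluster} applies with $g$ equal to the smaller absolute value of these two means. Hence Part 2) holds for this algorithm too, with any $C_3,C_4>1/g^2$.

\section{Conclusion}
\label{sect:con}

We gave a short proof that exact recovery of a block constant rating matrix has its threshold at cluster size $\ln(mn)/\ln(1/p_1)$. The threshold is located by the expected number $rtq$ of wrong votes, which the identity \eqref{eq:identity} estimates from both sides. Not knowing the clusters costs nothing asymptotically once $r$ and $t$ exceed a suitable multiple of $\ln(n)$, because each comparison of two rows averages $t$ independent terms and each comparison of two columns averages $r$.

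\end{document}
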